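\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\sP}{\mathsf P}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\newcommand{\qf}{q_{\rm full}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Minimax Sequential Sampling with Surrogate Variables for High-Dimensional Log-Concave Generalized Linear Models under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses are expensive, a cheap surrogate recorded on all $N$ units can help to decide which $n$ units to label. The usual optimal sampling rules are derived for a fixed number $p$ of covariates, where a small pilot sample is already accurate. We determine what the best sampling scheme can achieve when $n$, $N$ and $p$ grow proportionally. We assume Gaussian covariates, known signal strengths, and known, regular, log-concave likelihoods for the surrogate and for the surrogate--response pair. The minimax mean squared error over all sequential sampling schemes and all estimators then converges to the value of an explicit control problem that does not involve $p$. This holds for every limit of $N/p$ when the response and the surrogate share one linear predictor, and for all but countably many limits otherwise. A message passing algorithm with $O(Np)$ operations comes arbitrarily close to this value. With one linear predictor, the control problem is a linear program over stopping times of a Brownian motion. If in addition the response is binary, with conditional probability strictly increasing in the predictor, then no fixed number of sampling waves is optimal. In the Gaussian linear model, by contrast, uniform sampling is asymptotically minimax.
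\end{abstract}

\section{Introduction}

In a measurement-constrained study, covariates are available for a large pool of units, but the response can be obtained for only some of them. A phenotype in electronic health records may require a chart review, and the critical temperature of a compound requires an experiment. Often an inexpensive surrogate, such as the output of a phenotyping algorithm, is available for the whole pool. The investigator must then decide which responses to measure, in how many waves, and how to combine them with the surrogates.

\medskip\noindent
Optimal subsampling approaches this by fixing an estimator and minimizing its asymptotic variance over the sampling probabilities \citep{wang2018,zhang2021}. \citet{shen2025} bring surrogates into this program for generalized linear models (GLMs). They use the augmented estimator of \citet{chen2000} and \citet{tong2020}, minimize an upper bound on its variance, and estimate the resulting probabilities from a pilot sample. They ask whether better probabilities can be found. \citet{chen2025} develop a multiwave method with surrogates. In fixed dimension, a negligible fraction of the budget suffices to learn the unknown quantities, and for average-type parameters a pilot followed by one further wave is optimal among sequential designs \citep{hahn2011,armstrong2022}. This reasoning is less convincing when there are many covariates. The data example of \citet{shen2025}, for instance, has 81 covariates and 1000 to 2000 labels. When $n/p$ is bounded, no pilot is consistent, and each label affects both the final estimate and the quality of all later selections.

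\medskip\noindent
For proportional dimension and independent observations, the optimal error of a GLM with Gaussian design is known \citep{barbier2019,aubin2018}. Work on selected samples goes back to \citet{seung1992}. \citet{sorscher2022} and \citet{kolossov2023} analyze one round of selection guided by an external model. \citet{cuilu2026} give rigorous asymptotics for two successive empirical risk minimizations on the same pool, and \citet{cui2026} optimize margin-based schedules for a data stream. \citet{cui2019} use the replica method to predict how informative the best subset of a pool can be for the noiseless perceptron. They also propose sampling by approximate message passing, and point out that its usual guarantees are lost under adaptive selection. To our knowledge, the optimal error over all sequential schemes has not been determined in this regime, even for logistic regression without surrogates.

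\medskip\noindent
We determine it for Gaussian covariates, known signal strengths and known, regular, log-concave likelihoods. Theorem 1 gives the limiting error of an algorithm that alternates between labeling and updating. Theorem 2 shows that no scheme or estimator does better than the best such algorithm, whatever its computational cost. The two bounds agree for all but countably many values of $\lim N/p$. For a single linear predictor, Theorem 3 removes the exceptions and reduces the design problem to optimal stopping. For a binary response that is strictly monotone in that predictor, Theorem 4 shows that every fixed number of waves loses a constant amount of accuracy. The main difficulty is the lower bound, because a sequential scheme can make its choice of each unit depend on all the others. We handle this by proving a Gaussian approximation for leave-one-out posteriors that holds simultaneously for all $2^N$ labeled sets.

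\section{Set up}

Let $x_1,\dots,x_N$ be independent $N(0,I_p/p)$ vectors, forming the rows of $X$. The parameter is a matrix $\theta\in\R^{p\times r}$ with $r$ fixed, and $Z_i=\theta^Tx_i$ collects the linear predictors of unit $i$. Given $X$, the pairs $(S_i,Y_i)$ of surrogate and response are independent with known density
\[
f_1(s,y\mid Z_i),\qquad\text{and we put}\qquad f_0(s\mid z)=\int f_1(s,y\mid z)\,dy .
\]
Here $ds$ and $dy$ are $\sigma$-finite measures on closed subsets of Euclidean spaces. We write $u_0=-\log f_0$ and $u_1=-\log f_1$, and gradients of these functions are taken in $z$. The parameter space, the target and the loss are
\[
\Theta_p=\{\theta:\theta^T\theta=pI_r\},\qquad \beta=\theta\zeta,\qquad \cL=|\hat\beta-\beta|^2/p,
\]
for a fixed $\zeta\in\R^r$. Thus $\cL$ is the squared error of the coefficients of the standardized covariates $\sqrt p\,x_i$.

\medskip\noindent
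With $r=2$, the response and the surrogate can follow GLMs with different coefficient vectors $\beta=\theta\zeta$ and $\gamma=\theta\zeta'$, as in \citet{shen2025}. The restriction to $\Theta_p$ then says that the lengths of $\beta$ and $\gamma$ and the angle between them are known. With $r=1$ there is one common predictor. A constant $S$ gives the problem without surrogates.

\medskip\noindent
A \emph{scheme} observes $X$ and all the $S_i$, and then measures at most $n$ responses one at a time. Each choice may depend on everything observed so far and on independent randomness. A scheme has \emph{$K$ waves} if it requests labels in $K$ batches, each chosen before any of its labels is seen. Let
\[
\cR_p=\inf_{\text{scheme},\,\hat\beta}\ \sup_{\theta\in\Theta_p}E_\theta\cL ,
\]
and let $\cR_p^{(K)}$ be the same quantity for $K$-wave schemes. Throughout,
\[
p\to\infty,\qquad N/p\to\alpha\in(0,\infty),\qquad n/N\to\rho\in(0,1).
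\]

\section{Algorithm and Asymptotic Properties}

\subsection{General Algorithm}

We first describe a model for a single unit. Its linear predictor $Z$ is known up to a prediction $B$ with error covariance $V$, where $0\prec V\preceq I_r$:
\begin{equation}\label{unit}
B\sim N(0,I-V),\qquad Z\mid B\sim N(B,V),\qquad (S,Y)\mid Z,B\sim f_1(\cdot\mid Z).
\end{equation}
Let $\varphi_V$ be the $N(0,V)$ density. The scores without and with the label are
\[
g_V^0(s,b)=\nabla_b\log\!\int\! f_0(s\mid z)\varphi_V(z-b)\,dz,\qquad
g_V^1(s,y,b)=\nabla_b\log\!\int\! f_1(s,y\mid z)\varphi_V(z-b)\,dz .
\]

A \emph{policy} is a finite sequence $\pi_0,\dots,\pi_{K-1}$ of measurable functions $\pi_k(s,b)\in[0,1]$ that are continuous in $b$. It generates matrices $I=V_0\succeq V_1\succeq\dots\succeq V_K$ as follows. Given $V_0,\dots,V_k$, let $B_0=0$, and let $B_1-B_0,\dots,B_k-B_{k-1},Z-B_k$ be independent centered Gaussian vectors with covariances $V_0-V_1,\dots,V_{k-1}-V_k,V_k$. Draw $(S,Y)$ from $f_1(\cdot\mid Z)$, and let $U_0,U_1,\dots$ be independent uniform variables. With $R_{-1}=0$, set
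\begin{equation}\label{rec}
\begin{aligned}
R_k&=\max\{R_{k-1},\,1(U_k<\pi_k(S,B_k))\}, &\qquad J_k&=E\,g_kg_k^T,\\
g_k&=(1-R_k)\,g^0_{V_k}(S,B_k)+R_k\,g^1_{V_k}(S,Y,B_k), & V_{k+1}&=(I+\alpha J_k)^{-1}.
\end{aligned}
\end{equation}
Lemma 1 shows that the $V_k$ are indeed nonincreasing. The \emph{cost} of the policy is $ER_{K-1}$. Define
\begin{equation}\label{value}
\cR(\alpha,\rho)=\inf\{\zeta^TV_K\zeta:\ K\ge1,\ \text{the policy has cost at most }\rho\}.
\end{equation}
This problem does not involve $p$, and the matrices $V_k,J_k$ can be computed before any data are seen.

\begin{algorithm}[H]
\caption{Sequential Sampling with Surrogates by Message Passing}
Start with $m_0=0\in\R^{p\times r}$ and $b_0=0\in\R^{N\times r}$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Go through the unlabeled units in order, and measure $Y_i$ with probability $\pi_k(S_i,b_{k,i})$ as long as fewer than $n$ labels have been used. Here $b_{k,i}$ is row $i$ of $b_k$.
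\item Let row $i$ of $G_k$ be $g^1_{V_k}(S_i,Y_i,b_{k,i})$ if unit $i$ is labeled, and $g^0_{V_k}(S_i,b_{k,i})$ otherwise.
\item Update
\[
m_{k+1}=(X^TG_k+\alpha\,m_kJ_k)V_{k+1},\qquad b_{k+1}=Xm_{k+1}-G_kV_{k+1}.
\]
\end{enumerate}
Return $\hat\beta=m_K\zeta$.
\end{algorithm}

Steps 2 and 3 are the generalized approximate message passing updates of \citet{rangan2011}. The term $G_kV_{k+1}$ removes from each prediction the contribution of the unit's own data. No inverse probability weights are used. The algorithm takes $O(KNp)$ arithmetic operations and $O(KN)$ evaluations of the functions $\pi_k$ and $g$.

\subsection{Limiting Error of $\hat\beta$}

\begin{theorem}
If:
\begin{enumerate}[(i)]
\item $f_0$ and $f_1$ are positive and differentiable in $z$, and they and their gradients are jointly continuous;
\item $u_0$ and $u_1$ are convex in $z$;
\item $E(|\nabla u_0|^2+|\nabla u_1|^2\mid Z=z)\le Ce^{C|z|}$ for some $C$;
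\item $\Cov\{E(Z\mid S,Y)\}$ is positive definite when $Z\sim N(0,I_r)$,
\end{enumerate}
then for every policy of cost at most $\rho$, Algorithm 1 satisfies $\cL\to\zeta^TV_K\zeta$ in probability, uniformly over $\theta\in\Theta_p$. Consequently $\limsup\cR_p\le\cR(\alpha,\rho)$.
\end{theorem}

Condition (iii) allows the Fisher information to grow as it does in Poisson regression. Condition (iv) excludes predictors about which the data say nothing. Condition (ii) is the substantive one. It holds for every canonical GLM for $Y$ alone, but it restricts the dependence between $S$ and $Y$. Section 4 gives examples.

\subsection{Optimality among All Sampling Schemes}

A policy uses only two features of a unit, its surrogate and its current prediction. A general scheme can also use leverage scores, correlations between units, or a search over subsets. The next theorem is our main result. Outside a countable set of values of $\alpha$, it shows that these additional possibilities give no improvement in the limit.

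\begin{theorem}
If (i)--(iv) hold, then $\cR(\alpha,\rho)$ is nonincreasing in $\alpha$, and
\[
\cR(\alpha+,\rho)\le\liminf\cR_p\le\limsup\cR_p\le\cR(\alpha,\rho),
\]
where $\cR(\alpha+,\rho)$ is the limit from the right. Hence for each $\rho$, and all but countably many $\alpha$,
\[
\lim\cR_p=\cR(\alpha,\rho).
\]
The lower bound also holds in probability: if $\theta$ is uniform on $\Theta_p$ and $\ell<\cR(\alpha+,\rho)$, then $P(\cL\le\ell)\to0$ for every sequence of schemes and estimators.
\end{theorem}

\subsection{The Sampling Rule for One Linear Predictor}

Let $r=1$ and $\zeta=1$. Other values of $\zeta$ only rescale the loss. We use the accuracy $q=1-V$ as a clock. The predictions for a unit then form a standard Brownian motion $(B_q)_{0\le q\le1}$ that ends at $Z=B_1$, and $(S,Y)\sim f_1(\cdot\mid Z)$. Put
\[
j_0(q)=E\,g^0_{1-q}(S,B_q)^2,\qquad \Delta_q=\Var\{g^1_{1-q}(S,Y,B_q)\mid S,B_q\}.
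\]
These are the information in the surrogate and the additional information in the label.

Let $\mathcal G_q$ be generated by $S$, $(B_t)_{t\le q}$ and independent randomization. A \emph{labeling time} is a stopping time $\tau\in[0,1]\cup\{\infty\}$ for this filtration, where $\tau=\infty$ means that the unit is never labeled. Define
\begin{equation}\label{lp}
\rho^*(q^*)=\inf_\tau\Big\{P(\tau<\infty):\ \ j_0(q)+E[\Delta_q1(\tau\le q)]\ge\frac{q}{\alpha(1-q)}\ \text{ for all }q\le q^*\Big\}.
\end{equation}
Both the objective and the constraints are linear in the conditional law of $\tau$ given $S$ and the path. Let $\qf$ be the root of $j_0(q)+E\Delta_q=q/\{\alpha(1-q)\}$, which corresponds to labeling every unit. The proof below shows that this root is unique.

\begin{theorem}
If (i)--(iv) hold and $r=\zeta=1$, then for every $\alpha$ and $\rho$,
\[
\lim\cR_p=\cR(\alpha,\rho)=1-\sup\{q^*<\qf:\ \rho^*(q^*)\le\rho\}.
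\]
Moreover, for $q^*<\qf$,
\begin{equation}\label{dual}
\rho^*(q^*)=\sup_\lambda\bigg\{\int\Big(\frac{q}{\alpha(1-q)}-j_0(q)\Big)\lambda(dq)-\sup_\tau E\Big[1(\tau<\infty)\Big(\int_{[\tau,q^*]}\Delta_q\,\lambda(dq)-1\Big)\Big]\bigg\},
\end{equation}
where $\lambda$ ranges over finitely supported nonnegative measures on $[0,q^*]$.
\end{theorem}

The constraint in \eqref{lp} says that the data collected by each accuracy level must be enough to sustain that level. In \eqref{dual}, $\lambda$ is a price for information, and the inner supremum is an ordinary optimal stopping problem. A label costs one and earns information from the time it is bought. Waiting forgoes some of these earnings, but shows more precisely whether the unit is informative.

\subsection{The Number of Waves}

\begin{theorem}
If (i)--(iv) hold, $r=\zeta=1$, $Y$ is binary, and $P(Y=1\mid S=s,Z=z)$ is strictly increasing in $z$ for every $s$, then for every $\alpha$, $\rho$ and every fixed $K$,
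\[
\liminf\cR_p^{(K)}>\cR(\alpha,\rho).
\]
\end{theorem}

By Theorem 1 the gap tends to zero as $K\to\infty$. The case $K=2$ shows that, in these models, a pilot followed by one wave cannot be made optimal by any choice of pilot size, sampling probabilities or final estimator. This includes Bernoulli sampling with expected total size $n$, since it uses $n+o_p(N)$ labels.

\section{Examples}

\subsection{Logistic Regression}

Let $r=2$, let $\zeta,\zeta'$ be linearly independent, and let
\[
Y=1(c+\zeta^TZ+\varepsilon_1>0),\qquad S=1(c'+\zeta'^TZ+\varepsilon_2>0),
\]
where $(\varepsilon_1,\varepsilon_2)$ has the bivariate logistic density $2e^{-t_1-t_2}(1+e^{-t_1}+e^{-t_2})^{-3}$. Both $Y$ and $S$ follow logistic regressions, and they are dependent given the covariates. The logarithm of this density is concave and Lipschitz. Condition (ii) therefore follows from \citet{prekopa1973}, and the scores are bounded. Condition (iv) holds because $E(ZY)$ and $E(ZS)$ are positive multiples of $\zeta$ and $\zeta'$.

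For $r=1$, let $Y=1(L>0)$ for a latent severity $L=c+\kappa Z+\varepsilon$, with $\kappa>0$ and $\varepsilon$ logistic. Let $S$ be $L$ plus independent Gaussian noise, or an indicator that this sum exceeds a threshold, or a constant. The same arguments give (i)--(iv). The logistic location family has a strictly monotone likelihood ratio, so $P(L>0\mid S,Z=z)$ is strictly increasing in $z$. All four theorems apply.

\subsection{Linear Regression}

The following result covers surrogates of the form $S=cY+\zeta'^TZ+\varepsilon_2$ with $Y=\zeta^TZ+\varepsilon_1$ and Gaussian errors, which is the form used in the linear simulations of \citet{shen2025}.

\begin{corollary}
If $(S,Y)\mid Z=z\sim N(Az,\Omega)$, where $A$ has rank $r$ and $\Omega\succ0$, then $\lim\cR_p=\cR(\alpha,\rho)$ for every $\alpha$ and $\rho$. The infimum in \eqref{value} is approached by the policies $\pi_0\equiv\rho$, $\pi_1=\dots=\pi_{K-1}=0$. Thus one wave of uniform sampling is asymptotically minimax.
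\end{corollary}

In this model the surrogates can reduce the error through the estimator, but using them to select units gives no further reduction.

\subsection{Poisson Regression}

Let $r=1$ and $Y\sim\mathrm{Poisson}(e^{c+\kappa Z})$ with $\kappa\ne0$. Suppose that the surrogate records each event independently with a fixed probability in $(0,1)$. Given $Z$, the counts $S$ and $Y-S$ are independent Poisson variables with log-linear means. Since $S$ is always observed, we may treat $Y-S$ as the label. Conditions (i)--(iv) hold, and Theorems 1--3 apply.

\section{Conclusion}

For log-concave models with Gaussian covariates and proportional dimension, we reduced the choice of a sequential sampling scheme and an estimator to a control problem for a single unit. With one linear predictor it is an optimal stopping problem. The best design depends strongly on the response: one uniform wave suffices for Gaussian responses, while monotone binary responses with one predictor require an unbounded number of waves.

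\medskip\noindent
Several restrictions remain. Algorithm 1 uses the likelihood and the signal strengths, and we have not studied their estimation. Condition (i) excludes noiseless labels. Condition (ii) generally fails for a surrogate that flips a binary response at a constant rate, and for the mixture surrogates in the logistic and Poisson simulations of \citet{shen2025}. In such models a few labels might change the posterior abruptly, and our lower bound does not apply. We also do not know whether exceptional values of $\alpha$ occur when $r\ge2$.

\newpage
\section*{Appendix}

\subsection*{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathsf W_2$ for the quadratic Wasserstein distance. Let $F=E(|\nabla u_0|^2+|\nabla u_1|^2)$ with $Z\sim N(0,I)$, which is finite by (iii). With probability tending to one,
\begin{equation}\label{norm}
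\|X\|\le C_0:=2+\sqrt\alpha,\qquad \max_i|x_i|^2\le2 .
\end{equation}

A law $\mu$ on $\R^d$ is $\kappa$-strongly log-concave if it has density $e^{-\Psi}$ with $\Psi-\kappa|\cdot|^2/2$ convex. We use the following standard facts about such laws \citep{brascamp1976,bakry2014}.
\begin{itemize}
\item[(F1)] $\Var_\mu h\le\kappa^{-1}E_\mu|\nabla h|^2$. If $\Psi$ is $C^2$, then also $\Var_\mu h\le E_\mu[\nabla h^T(\nabla^2\Psi)^{-1}\nabla h]$.
\item[(F2)] For $1$-Lipschitz $h$, $\mu(h-E_\mu h>t)\le e^{-\kappa t^2/2}$. Orthogonal projections of $\mu$ are $\kappa$-strongly log-concave. The mean and the mode are at most $\sqrt{d/\kappa}$ apart.
\item[(F3)] $\mathsf W_2^2(\nu,\mu)\le\kappa^{-2}E_\nu|\nabla\log(d\nu/d\mu)|^2$, by the transport and logarithmic Sobolev inequalities.
\item[(F4)] If $\Psi$ is $C^1$, integration by parts gives $E_\mu\nabla\Psi=0$ and $\Cov_\mu(z,\nabla\Psi(z))=I$.
\end{itemize}
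In model \eqref{unit}, condition on $B=b$ and on $S$ (for $j=0$) or $(S,Y)$ (for $j=1$). Differentiation, (F1) and (F4) give
\begin{equation}\label{score}
\begin{gathered}
g^j_V=V^{-1}E(Z-b\mid\cdot)=-E(\nabla u_j\mid\cdot),\\
H:=-\nabla_bg_V^j=V^{-1}-V^{-1}\Cov(Z\mid\cdot)V^{-1},\qquad 0\preceq H\preceq V^{-1}.
\end{gathered}
\end{equation}

A \emph{state} is a pair $\sigma=(V,a)$, where $0\prec V\preceq I$ and $a(s,b)\in[0,1]$ is measurable. Given $(B,Z,S,Y)$ from \eqref{unit}, draw $R\sim\mathrm{Bernoulli}(a(S,B))$. Put $O=(S,R,RY)$ and
\[
g=g_V^R=E\{V^{-1}(Z-B)\mid B,O\},\qquad J(\sigma)=Egg^T,\qquad c(\sigma)=ER .
\]
Both $J$ and $c$ are affine in $a$. From \eqref{score} and the law of total variance,
\begin{equation}\label{total}
J(\sigma)\preceq FI,\qquad E\Cov(Z\mid B,O)=V-VJ(\sigma)V,\qquad EH=J(\sigma).
\end{equation}

For $0\prec V'\preceq V$, insert $B'$ so that $B$, $B'-B$, $Z-B'$ are independent with covariances $I-V$, $V-V'$, $V'$. Define
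\[
(\sP_{V,V'}a)(s,b')=E\{a(s,B)\mid B'=b'\}.
\]
The Markov property gives $\sP_{V',V''}\sP_{V,V'}=\sP_{V,V''}$. Given $(S,B')$, the pair $(B,R)$ is independent of $(Z,Y)$, so the same variable $R$ realizes the state $(V',\sP_{V,V'}a)$.

We write $(V,a)\le(V',a')$ if $V'\preceq V$ and $a'\ge\sP_{V,V'}a$ almost everywhere. An increasing sequence of states is a \emph{chain}. A policy generates the chain $\sigma_k=(V_k,P(R_k=1\mid S,B_k))$, with $J(\sigma_k)=J_k$.

\begin{lemma}
\begin{enumerate}[(a)]
\item If $\sigma\le\sigma'$, then $J(\sigma)\preceq J(\sigma')$ and $c(\sigma)\le c(\sigma')$.
\item For $t\ge1$, $J(V/t,\sP_{V,V/t}a)\preceq tJ(V,a)$.
\item Let $\sigma_k=(V_k,a_k)$, $0\le k\le K$, be a chain with $V_0=I$ and $V_{k+1}^{-1}\prec I+\alpha J(\sigma_k)$ for $k<K$. If $c(\sigma_K)\le\rho$, then $\cR(\alpha,\rho)\le\zeta^TV_K\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g'$ be the score of $(V',\sP_{V,V'}a)$, realized with the same $R$. Then $g'=E\{V'^{-1}(Z-B')\mid B,B',O\}$. Gaussian conditioning gives $E\{V'^{-1}(Z-B')\mid Z,B,O\}=V^{-1}(Z-B)$. Hence $g=E(g'\mid B,O)$, so $Egg^T\preceq Eg'g'^T$, and the cost is unchanged. Increasing $a$ at fixed $V$ increases $J$, because $g^0_V=E(g^1_V\mid S,B)$.

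(b) Let $t>1$ and $V'=V/t$. Given $(B,O)$, the negative log density of $B'$ has Hessian $(V-V')^{-1}+H'$, where $H'=-\nabla g'$ and $V-V'=(t-1)V'$. By (F1),
\[
\Cov(g'\mid B,O)\preceq E\big[H'\{(V-V')^{-1}+H'\}^{-1}H'\mid B,O\big]\preceq(1-1/t)\,E(H'\mid B,O).
\]
The last step holds because each eigenvalue $h$ of $V'^{1/2}H'V'^{1/2}$ lies in $[0,1]$, so that $h/\{(t-1)^{-1}+h\}\le1-1/t$. Writing $J'=Eg'g'^T$ and taking expectations gives $J'-J\preceq(1-1/t)J'$.

(c) We construct a policy whose states are $(\tilde V_k,\tilde a_k)$ with $\tilde a_k=\sP_{V_k,\tilde V_k}a_k$. Take $\pi_0(s,b)=a_0(s,0)$. Suppose that the construction has been made up to step $k-1$. By (a),
\[
\tilde V_k^{-1}\succeq I+\alpha J(\sigma_{k-1})\succ V_k^{-1}.
\]
Before step $k$, the conditional probability of being labeled is
\[
\bar a=\sP_{V_{k-1},\tilde V_k}a_{k-1}=\sP_{V_k,\tilde V_k}\sP_{V_{k-1},V_k}a_{k-1}\le\tilde a_k .
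\]
Set $\pi_k=(\tilde a_k-\bar a)/(1-\bar a)$, with $0/0=0$. Since $V_k-\tilde V_k\succ0$, both $\bar a$ and $\tilde a_k$ are continuous in $b$. For each $s$, the function $1-\bar a(s,\cdot)$ is either everywhere positive or identically zero. So $\pi_k$ is continuous in $b$. The resulting policy has cost $c(\sigma_{K-1})\le\rho$ and $\tilde V_K\prec V_K$.
\end{proof}

\subsection*{Proof of Theorem 1 (Limiting Error)}

We use the Gaussian conditioning method of \citet{bolthausen2014} and \citet{bayati2011}. By rotation invariance the law of $\cL$ does not depend on $\theta\in\Theta_p$. We may therefore take
\begin{equation}\label{polar}
\theta=\theta^\circ\Gamma^{-1},\qquad \Gamma=(\theta^{\circ T}\theta^\circ/p)^{1/2},
\end{equation}
where $\theta^\circ$ has independent $N(0,1)$ entries. For arrays with $r$ columns, write $A\approx A'$ if $|A-A'|^2/p\to0$ in probability. Multiplication by $X$ or $X^T$ preserves this relation. We have $\theta\approx\theta^\circ$, and $\bZ=X\theta$ has independent $N(0,I)$ rows.

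\medskip\noindent\emph{Step 1: moments in the single-unit model.}
Put $g_{-1}=0$, $J_{-1}=0$ and $d_k=g_k-g_{k-1}$. The score $g_k$ is the conditional expectation of $V_k^{-1}(Z-B_k)$ given $(S,R_kY,B_j,U_j:j\le k)$. As in Lemma 1(a), $(g_k)$ is a martingale. Also $Z-B_k$ is independent of $(B_j)_{j\le k}$, and the conditional mean of $B_{k+1}-B_k$ given $Z$ and the variables just listed is $(V_k-V_{k+1})V_k^{-1}(Z-B_k)$. Therefore
\begin{equation}\label{mom}
\begin{gathered}
Ed_jd_k^T=(J_k-J_{k-1})1(j=k),\qquad EZg_k^T=V_kJ_k,\\
EB_jg_k^T=0\ \ (j\le k),\qquad EB_{k+1}g_k^T=(V_k-V_{k+1})J_k .
\end{gathered}
\end{equation}
The sequence $(B_k)$ can be generated from $Z$ and independent $w_k\sim N(0,\alpha(J_k-J_{k-1}))$ by
\[
B_{k+1}=V_{k+1}(\alpha J_kZ+w_0+\dots+w_k).
\]
Indeed, this is the posterior mean of $Z$ given the observations $\alpha(J_j-J_{j-1})Z+w_j$, $j\le k$, and the posterior covariance is $V_{k+1}$.

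\medskip\noindent\emph{Step 2: ideal arrays.}
We construct in turn $W_0,W_0',W_1,W_1',\dots$, with $W_k\in\R^{p\times r}$ and $W_k'\in\R^{N\times r}$. Each has independent rows distributed as $w_k$, and is independent of everything revealed before it. Put $\bM_0=0$, $\bB_0=0$ and
\[
\bM_{k+1}=\Big(\alpha\theta^\circ J_k+\sum_{j\le k}W_j\Big)V_{k+1},\qquad
\bB_{k+1}=\Big(\alpha\bZ J_k+\sum_{j\le k}W_j'\Big)V_{k+1}.
\]
Compute $\bG_k$ row by row from $\bB_0,\dots,\bB_k$ as in \eqref{rec}, using the actual $S_i,Y_i$ and the uniform variables of the algorithm. Let $D_k=\bG_k-\bG_{k-1}$, with $\bG_{-1}=0$. We show by induction that the construction can be made so that
\begin{equation}\label{ind}
X^T\bG_k\approx\alpha(\theta^\circ-\bM_k)J_k+\sum_{j\le k}W_j,\qquad XW_k\approx D_k+W_k'.
\end{equation}
Summing the second relation gives
\begin{equation}\label{XM}
X\bM_{k+1}\approx\bB_{k+1}+\bG_kV_{k+1}.
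\end{equation}

At the start, reveal $\theta^\circ$, $\bZ$, all $S_i,Y_i$ and the uniform variables. Then reveal $X^TD_0,XW_0,X^TD_1,XW_1,\dots$ in this order. At any moment, let $\mathcal W$ and $\mathcal D$ be the spans of the vectors on which $X$ and $X^T$ have been revealed. Conditionally on what has been revealed, $P_{\mathcal D}^\perp XP_{\mathcal W}^\perp$ has the law of $P_{\mathcal D}^\perp\tilde XP_{\mathcal W}^\perp$, with $\tilde X$ an independent copy of $X$.

The arrays that span $\mathcal W$ or $\mathcal D$ have i.i.d.\ square integrable rows. Hence any linear relation that holds in the population holds exactly among their columns, and we can choose a basis with nonsingular limiting Gram matrix. Projections onto these spans are therefore determined, up to $\approx$, by limits of inner products divided by $p$.

Assume \eqref{ind} for indices below $k$. Now $\mathcal W$ is spanned by $\theta^\circ,\bM_1,\dots,\bM_k$, and $\mathcal D$ by $D_0,\dots,D_{k-1}$. By \eqref{mom}, $P_{\mathcal D}D_k\approx0$. By \eqref{mom} and \eqref{XM}, for $1\le j\le k$,
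\begin{align*}
\theta^{\circ T}X^TD_k/p&\to\alpha(V_kJ_k-V_{k-1}J_{k-1}),\\
\bM_j^TX^TD_k/p&\to-\alpha(V_{k-1}-V_k)J_{k-1}1(j=k).
\end{align*}
Terms containing $J_{-1}$ are zero. The array $\alpha(\theta^\circ-\bM_k)J_k-\alpha(\theta^\circ-\bM_{k-1})J_{k-1}$ has its columns in $\mathcal W$ and has the same limiting inner products. So it is $\approx P_{\mathcal W}X^TD_k$.

The remaining part is $\approx P^\perp_{\mathcal W}X^TP^\perp_{\mathcal D}D_k$. After adding auxiliary randomness, this equals
\[
P_{\mathcal W}^\perp\,\Xi\,(D_k^TP_{\mathcal D}^\perp D_k/p)^{1/2}
\]
for a standard Gaussian array $\Xi$ independent of the past. Put $W_k=\Xi\{\alpha(J_k-J_{k-1})\}^{1/2}$. Since $\mathcal W$ has bounded dimension, the first relation in \eqref{ind} follows.

Next, $P_{\mathcal W}W_k\approx0$. The first relation shows that for $j\le k$, $D_j^TXW_k/p$ converges to $\alpha(J_k-J_{k-1})1(j=k)$, which is also the limit of $D_j^TD_k/p$. So the projection of $XW_k$ onto the span of $D_0,\dots,D_k$ is $\approx D_k$. The remaining part yields $W_k'$ in the same way as above. This completes the induction.

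\medskip\noindent\emph{Step 3: the algorithm.}
Suppose that $m_j\approx\bM_j$ and $b_j\approx\bB_j$ for $j\le k$. The $\pi_j$ are continuous in $b$, and $P(U_j=\pi_j(S,B_j))=0$. Hence the actual and ideal requests for labels differ on $o_p(N)$ units. The ideal number of labels is at most $n+o_p(N)$, so the budget limit also affects only $o_p(N)$ units.

The scores are uniformly Lipschitz in $b$ by \eqref{score}. At the ideal predictions, both $g^0_{V_k}$ and $g^1_{V_k}$ are i.i.d.\ over units and square integrable. It follows that $G_k\approx\bG_k$. Then \eqref{ind} and \eqref{XM} give $m_{k+1}\approx\bM_{k+1}$ and $b_{k+1}\approx\bB_{k+1}$.

The rows of $\theta^\circ-\bM_K$ are i.i.d.\ $N(0,V_K)$, so $\cL\to\zeta^TV_K\zeta$. Projecting $\hat\beta$ onto the ball of radius $\sqrt p\,|\zeta|$ makes the loss bounded without increasing it. This gives the bound on $\cR_p$.\qed

\subsection*{Proof of Theorem 2 (Lower Bound)}

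Under the \emph{Gaussian prior}, $\theta$ has independent $N(0,1)$ entries. For $T\subset\{1,\dots,N\}$, let $u_{[i]}(z)$ be $u_1(S_i,Y_i\mid z)$ if $i\in T$, and $u_0(S_i\mid z)$ otherwise. Define the $1$-strongly log-concave law
\[
\mu_T(d\vartheta)\propto\exp\Big\{-\tfrac12|\vartheta|^2-\sum_{i=1}^Nu_{[i]}(\vartheta^Tx_i)\Big\}\,d\vartheta .
\]
The choices of a scheme depend only on observed data, so they cancel in Bayes' formula. Thus $\mu_T$ is the posterior when $T$ is the set labeled so far. Given also $\theta$, the unobserved responses are independent with densities $f_1/f_0$.

For a law $\mu$ with mean $m$, put $V(\mu)=E_\mu(\vartheta-m)^T(\vartheta-m)/p$. For $1$-strongly log-concave laws, (F1) and the triangle inequality in $L^2$ give
\begin{equation}\label{VW}
V(\mu)\preceq I,\qquad\|V(\mu)-V(\mu')\|\le2\,\mathsf W_2(\mu,\mu')/\sqrt p .
\end{equation}

\begin{lemma}
Let $\theta$ be uniform on $\Theta_p$ and $\ell_p\to\ell$. Suppose that $P(\cL\le\ell_p)$ is bounded away from zero along a subsequence. Then, under the Gaussian prior and for some $\ell_p'\to\ell$, $P\{\zeta^TV(\mu_T)\zeta\le\ell'_p\}$ is bounded away from zero for large $p$ in that subsequence. Here $T$ is the final labeled set.
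\end{lemma}

\begin{proof}
In \eqref{polar}, $\theta$ is uniform and independent of $\Gamma$. For each $\eta>0$, the event $\|\Gamma-I\|\le\eta/\sqrt p$ has probability bounded away from zero, by the central limit theorem. On this event, (iii) shows that the squared Hellinger distance between the laws of $(x_i,S_i,Y_i)$ under $\theta$ and under $\theta\Gamma$ is at most $C\eta^2/p$. The total variation distance between the two full data sets is therefore at most $C'\eta$. The two versions of $\sqrt\cL$ differ by $o(1)$. Taking $\eta$ small, we find that $\cL\le\ell+o(1)$ with probability bounded away from zero under the Gaussian prior.

Given the data, $\sqrt\cL$ has variance at most $|\zeta|^2/p$ by (F1), and $\cL$ has mean at least $\zeta^TV(\mu_T)\zeta$. Hence $\{\zeta^TV(\mu_T)\zeta\}^{1/2}\le\sqrt\cL+o_p(1)$.
\end{proof}

From now on we use the Gaussian prior. Fix a dense sequence $(t_j)_{j\ge1}$ in $\R^r$. For laws with characteristic functions $\hat\lambda,\hat\lambda'$, put
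\[
d(\lambda,\lambda')=\sum_{j\ge1}2^{-j}\,\frac{|\hat\lambda(t_j)-\hat\lambda'(t_j)|}{1+|t_j|}.
\]
Then $d\le\mathsf W_2$, and $d$ metrizes weak convergence on tight sets. Let $\bar\lambda$ denote $\lambda$ centered at its mean, and let $\lambda^u$ be the probability law proportional to $e^{-u}\lambda$.

For $\mu=\mu_T$, let $\mu^{-D}$ be obtained by deleting the terms $u_{[i]}$, $i\in D$. Let $\nu_i$ and $\nu_i^{-D}$ be the laws of $\vartheta^Tx_i$ under $\mu$ and $\mu^{-D}$. The leave-one-out law is $\lambda_i=\nu_i^{-\{i\}}$, and $\nu_i=\lambda_i^{u_{[i]}}$. Call unit $i$ \emph{$M$-regular} for $T$ if
\[
|S_i|,\qquad |Y_i|1(i\in T),\qquad |E_{\nu_i}z|,\qquad E_{\nu_i}|\nabla u_{[i]}|^2
\]
are all at most $M$.

\medskip\noindent\emph{A compactness remark.}
Let $u$ range over the functions $u_0(s\mid\cdot)$ and $u_1(s,y\mid\cdot)$ with $|s|,|y|\le M$. Suppose that $\lambda$ is $\frac12$-strongly log-concave and that the mean of $\lambda^u$ has norm at most $M+1$. By (F2), the mode $z^*$ of $\lambda^u$ is bounded. The mode of $\lambda$ is within $2|\nabla u(z^*)|$ of $z^*$. So the mean of $\lambda$ has norm at most some $M'=M'(M)$.

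Let $\mathcal C$ be the weak closure of the $\frac12$-strongly log-concave laws whose means have norm at most $M'$. It contains $N(b,V)$ for $|b|\le M'$ and $0\preceq V\preceq I$. Its members are uniformly sub-Gaussian, so $\mathcal C$ is compact and the mean is continuous on it. By convexity, $e^{-u(z)}\le Ce^{C|z|}$. Thus $(u,\lambda)\mapsto(u,\lambda^u)$ is a continuous injection on a compact set, and both it and its inverse are uniformly continuous. Under \eqref{norm}, every $\nu_i^{-D}$ is $\frac12$-strongly log-concave by (F2).

\medskip
Gaussian approximation of leave-one-out laws is the basis of the cavity method for independent observations \citep{talagrand2011,saenz2026}. It rests on the normality of typical projections \citep{sudakov1978,bobkov2003}. The next lemma makes it uniform in $T$. The idea is to delete a large fixed number of units at once, which makes the failure probability smaller than $2^{-N}$.

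\begin{lemma}
Fix $M,\varepsilon>0$. With probability tending to one, the following holds for every $T$: fewer than $\varepsilon N$ units are $M$-regular for $T$ and satisfy $d(\bar\lambda_i,N(0,V(\mu_T)))>\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: typical projections.}
For a $1$-strongly log-concave $\mu$ with mean $m$, let $\Phi_\mu(x)$ be the $d$-distance between the law of $(\vartheta-m)^Tx$ and $N(0,V)$, where $V=V(\mu)$. By (F1) and $d\le\mathsf W_2$, the function $\Phi_\mu$ is $\sqrt r$-Lipschitz.

Fix $t\in\R^r$, and let $w,w'$ be independent copies of $(\vartheta-m)t$. For $x\sim N(0,I/p)$,
\[
E_x\big|E_\mu e^{\mathrm iw^Tx}-e^{-t^TVt/2}\big|^2=Ee^{-|w-w'|^2/(2p)}-2e^{-t^TVt/2}Ee^{-|w|^2/(2p)}+e^{-t^TVt}.
\]
The variables $|w|^2/p$ and $|w-w'|^2/p$ have means $t^TVt$ and $2t^TVt$. Their variances are $O(1/p)$ by (F1). So the display tends to zero, and $E\Phi_\mu(x)\to0$ uniformly in $\mu$.

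\medskip\noindent\emph{Step 2: a union bound.}
Fix $T$ and a set $D$ of $k$ units. Condition on $\theta$, on all $(Z_j,S_j,Y_j)$, and on the $x_j$ with $j\notin D$. Then $\mu_T^{-D}$ is fixed. The vectors $x_i$, $i\in D$, are independent and Gaussian, with means $\theta(\theta^T\theta)^{-1}Z_i$ and covariance $P_\theta^\perp/p$.

Outside an event of vanishing probability, which does not depend on $T$ or $D$, all these means have norm at most $p^{-1/4}$. The conditional law of $x_i$ is then within $o(1)$ of $N(0,I/p)$ in $\mathsf W_2$. By Step 1 and Gaussian concentration, for large $p$ the conditional probability that $\Phi_{\mu_T^{-D}}(x_i)>\varepsilon/2$ for every $i\in D$ is at most $\exp\{-kp\varepsilon^2/(32r)\}$.

There are at most $2^NN^k$ pairs $(T,D)$. Fix $k>32r\alpha/\varepsilon^2$. Then, with probability tending to one,
\begin{equation}\label{spread}
\text{for every $T$ and every $D$ of size $k$, some $i\in D$ has }\ d\big(\overline{\nu_i^{-D}},N(0,V(\mu_T^{-D}))\big)\le\varepsilon/2 .
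\end{equation}

\noindent\emph{Step 3: returning to one deleted unit.}
Assume \eqref{norm} and \eqref{spread}. Suppose that for some $T$ the set $\mathcal B$ of units described in the lemma has at least $\varepsilon N$ members, and write $\mu=\mu_T$. For $D'\subset\mathcal B$ with $|D'|\le k$, (F3) gives
\begin{equation}\label{del}
\mathsf W_2^2(\mu,\mu^{-D'})\le E_\mu\Big|\sum_{j\in D'}x_j\nabla u_{[j]}^T\Big|^2\le C_0^2kM .
\end{equation}
Multiplying an optimal coupling by $X$ yields
\[
\sum_{i=1}^N\mathsf W_2^2(\nu_i,\nu_i^{-D'})\le C_0^4kM .
\]
Choose $D$ uniformly among the $k$-subsets of $\mathcal B$. Given $k-1$ of its members, the remaining one is uniform over at least $\varepsilon N-k$ units. Hence
\[
E_D\sum_{i\in D}\mathsf W_2^2\big(\nu_i,\nu_i^{-(D\setminus\{i\})}\big)\le\frac{C_0^4k^2M}{\varepsilon N-k}.
\]
Fix a set $D$ for which the sum is at most this bound, and take $i\in D$ as in \eqref{spread}.

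The laws $\nu_i$ and $\nu_i^{-(D\setminus\{i\})}$ are the tilts of $\lambda_i$ and $\nu_i^{-D}$ by the same function $u_{[i]}$. Their distance is $o(1)$, so the compactness remark gives $d(\bar\lambda_i,\overline{\nu_i^{-D}})=o(1)$. Also $V(\mu^{-D})=V(\mu)+o(1)$ by \eqref{VW} and \eqref{del}. All these bounds are uniform in $T$. Therefore $d(\bar\lambda_i,N(0,V(\mu)))\le\varepsilon/2+o(1)$, which contradicts $i\in\mathcal B$ for large $p$.
\end{proof}

Call a state \emph{balanced} if $V^{-1}=I+\alpha J(\sigma)$. The next lemma shows that limits of arbitrary schemes are chains of balanced states.

\begin{lemma}
Fix $K$. Let $\emptyset=T_0\subset\dots\subset T_K$ be labeled sets of a scheme, in one of two cases:
\begin{itemize}
\item[(A)] $T_k$ consists of the first $\lfloor kn/K\rfloor$ labeled units;
\item[(B)] the scheme has $K$ waves, and $T_k$ is the labeled set after wave $k$.
\end{itemize}
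Suppose that $\ell_p\to\ell$ and that $P\{\zeta^TV(\mu_{T_K})\zeta\le\ell_p\}$ is bounded away from zero along a subsequence. Then there is a chain of balanced states $\sigma_k=(V_k,a_k)$, $0\le k\le K$, with
\[
a_0=0,\qquad c(\sigma_K)\le\rho,\qquad\zeta^TV_K\zeta\le\ell .
\]
In case (A), $\|V_k^{-1}-V_{k-1}^{-1}\|\le\omega(K)$, where $\omega(K)\to0$ and $\omega$ depends only on $\alpha$ and $f_1$. In case (B), $a_k=\sP_{V_{k-1},V_k}\tilde a_k$ for some $\tilde a_k$ with $a_{k-1}\le\tilde a_k\le1$.
\end{lemma}

\begin{proof}
Let $\cF_k$ be the information available at stage $k$, $\mu_k=\mu_{T_k}$, and $R_{ij}=1(i\in T_j)$. Say that $R_j$ is \emph{known} at stage $k$ if $j\le k$, or if $j=k+1\le K$ in case (B). Let $b_{ik}$ be the mean of $\lambda_i$ for $\mu_k$. Define the random probability measure
\[
\Pi_k=\frac1N\sum_{i=1}^N\mathrm{Law}\big(Z_i,Z_i',S_i,Y_i,b_{ik},(R_{ij})_{j\text{ known}}\ \big|\ \cF_k\big),
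\]
where $Z_i'$ is a conditionally independent copy of $Z_i$. Denote its coordinates by $(Z,Z',S,Y,B,(R_j))$.

\medskip\noindent\emph{Step 1: limits in probability.} We record five facts.

\smallskip
(1) If $h$ is measurable and $E(|h(Z,S,Y)|\mid Z=z)\le Ce^{C|z|}$, then $\int h\,d\Pi_k\to Eh$, with $Z\sim N(0,I)$ on the right. Indeed, $(Z_1,Z_2)$ converges in total variation to two independent standard Gaussian vectors, and each exponential moment is bounded for large $p$. Truncation and a variance calculation show that $N^{-1}\sum_ih(Z_i,S_i,Y_i)\to Eh$ in $L^1$. Now condition on $\cF_k$.

\smallskip
(2) If $R_j$ is known at stage $k-1$ and $h$ is bounded and continuous, then
\[
\int h(Z,S,Y,R_j)\,d(\Pi_k-\Pi_{k-1})\to0 .
\]
It suffices to show that $N^{-1}\sum_ih(Z_i,S_i,Y_i,R_{ij})$ is close to its conditional mean at either stage. Averaging over the unobserved responses, given $\theta$, changes it by $O_p(N^{-1/2})$. The summands remain bounded continuous functions, by (i) and Scheff\'e's lemma. By tightness they can be approximated by bounded Lipschitz functions. For Lipschitz summands, (F1) bounds the posterior variance of the average by $C\|X\|^2/N$.

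\smallskip
(3) By (1) and Markov's inequality, the fraction of units that are not $M$-regular is at most $\delta_M+o_p(1)$, where $\delta_M\to0$ as $M\to\infty$. Under \eqref{norm}, regular units have $|b_{ik}|\le M'$. Lemma 3 and the compactness remark give
\[
\frac1N\sum_id\big(\nu_i,\ N(b_{ik},V(\mu_k))^{u_{[i]}}\big)\to0 .
\]

(4) Let $m$ be the mean of $\mu_{k-1}$. By (F1), $(\theta-m)^T(\theta-m)/p-V(\mu_{k-1})\to0$ in $L^1$. The conditional mean of the first term given $\cF_k$ is at least $V(\mu_k)$. Hence $V(\mu_k)\preceq V(\mu_{k-1})+o_p(1)I$.

\smallskip
(5) In case (A), put $h=|\nabla u_1-\nabla u_0|^2$. For every $M$, (F3) and (1) give
\begin{align*}
\mathsf W_2^2(\mu_k,\mu_{k-1})&\le\|X\|^2\,E\Big[\sum_{i\in T_k\setminus T_{k-1}}h(Z_i,S_i,Y_i)\ \Big|\ \cF_k\Big]\\
&\le C_0^2N\{M/K+E[h1(h>M)]+o_p(1)\}.
\end{align*}

\medskip\noindent\emph{Step 2: a deterministic limit.}
Only countably many of the limits above are needed. For each $p$ in the subsequence, we can therefore choose one outcome satisfying $\zeta^TV(\mu_K)\zeta\le\ell_p$ and \eqref{norm}, in such a way that all of them hold as limits of numbers. By (1) and (3) the resulting measures are tight. Pass to a further subsequence along which $\Pi_k\to\Pi_k^*$ weakly and $V(\mu_k)\to V_k$. Then $I\succeq V_0\succeq\dots\succeq V_K$, $\zeta^TV_K\zeta\le\ell$ and $\Pi_K^*(R_K=1)\le\rho$.

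Write $u=u_{R_k}$. The kernels $N(b,V)^u$ and $f_1/f_0$ are weakly continuous in all their arguments. So (3) implies the following description of $\Pi_k^*$. Given $O_k=(S,B,(R_j),R_kY)$, the variables $Z$ and $Z'$ are independent with law $N(B,V_k)^u$. On $\{R_k=0\}$, the conditional density of $Y$ given all other coordinates is $f_1(S,\cdot\mid Z)/f_0(S\mid Z)$.

Apply (F4) to $\mu_k$ and sum over the $p$ rows of $\vartheta$. This gives the exact identity
\[
I-V(\mu_k)=\frac1p\sum_i\Cov_{\nu_i}(z,\nabla u_{[i]})=\frac Np\int(Z-Z')\nabla u(Z)^T\,d\Pi_k .
\]
The last integrand is continuous. It is bounded in $L^{4/3}(\Pi_k)$ by (1) and H\"older's inequality. Hence, under $\Pi_k^*$,
\begin{equation}\label{stein}
I-V_k=\alpha\,E\Cov(Z,\nabla u(Z)\mid O_k).
\end{equation}
If $V_kt=0$, then $t^TZ$ is constant given $O_k$, and \eqref{stein} gives $t=0$. So $V_k\succ0$.

\medskip\noindent\emph{Step 3: identifying the states.}
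Let $A$ be an event determined by the known indicators $R_j$. By the description in Step 2, the law of $(S,Y,B,Z)$ restricted to $A$ has the form
\[
\kappa_k^A(s,y;db)\ \varphi_{V_k}(z-b)\,f_1(s,y\mid z)\,dz\,ds\,dy
\]
for a nonnegative kernel $\kappa_k^A$. If $A\subset\{R_k=0\}$, the kernel does not depend on $y$.

Take $A$ to be the whole space. By (1) and the positivity of $f_1$, we have $\kappa^A_k(s,y;\cdot)*\varphi_{V_k}=\varphi_I$ for almost every $(s,y)$. So this kernel has total mass one, and Fourier transforms show that it equals $N(0,I-V_k)$. Consequently
\[
\kappa_k^{\{R_k=0\}}(s;db)=\{1-a_k(s,b)\}\,N(0,I-V_k)(db)
\]
for some $a_k$ with values in $[0,1]$, and $a_0=0$. This says that $(B,Z,S,Y,R_k)$ realizes the state $\sigma_k=(V_k,a_k)$.

By (F4), $\Cov(Z,\nabla u\mid O_k)=I-\Cov(Z\mid O_k)V_k^{-1}$. With \eqref{total}, equation \eqref{stein} becomes $I-V_k=\alpha V_kJ(\sigma_k)$. Thus $\sigma_k$ is balanced. In particular $V_k^{-1}\preceq(1+\alpha F)I$. Together with (5) and \eqref{VW}, this proves the claim for case (A), on letting $M$ grow slowly with $K$.

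\medskip\noindent\emph{Step 4: the states form a chain.}
Let $R_j$ be known at stage $k-1$, and let $A=\{R_j=0\}$. By (2), $\kappa_k^A*\varphi_{V_k}=\kappa_{k-1}^A*\varphi_{V_{k-1}}$ for almost every $(s,y)$. Fourier transforms give
\begin{equation}\label{deconv}
\kappa_k^A=\kappa_{k-1}^A*N(0,V_{k-1}-V_k).
\end{equation}
For $j=k-1$, the right side has density $1-\sP_{V_{k-1},V_k}a_{k-1}$ with respect to $N(0,I-V_k)$. The left side dominates $\kappa_k^{\{R_k=0\}}$. Hence $\sigma_{k-1}\le\sigma_k$.

In case (B), let $1-\tilde a_k$ be the density of $\kappa_{k-1}^{\{R_k=0\}}$ with respect to $N(0,I-V_{k-1})$. Since $\{R_k=0\}\subset\{R_{k-1}=0\}$, it does not depend on $y$, and $\tilde a_k\ge a_{k-1}$. Equation \eqref{deconv} with $j=k$ gives $a_k=\sP_{V_{k-1},V_k}\tilde a_k$.
\end{proof}

We now prove the theorem. We may assume that the scheme uses exactly $n$ labels, since the estimator can ignore extra ones. Suppose that $P(\cL\le\ell)$ does not tend to zero when $\theta$ is uniform. By (iv), $J(I,1)=\Cov\{E(Z\mid S,Y)\}\succeq j_*I$ for some $j_*>0$. Fix $\varepsilon>0$, choose $K$ with $\omega(K)<\varepsilon\rho j_*$, and take the chain given by Lemmas 2 and 4(A).

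This chain starts at $(V_0,0)$, so we first connect it to $(I,0)$. Put $\Lambda_t=(1-t)I+tV_0^{-1}$ for $0<t\le1$. Since $t\Lambda_t^{-1}\preceq V_0$, Lemma 1(a) and (b) give
\[
J(\Lambda_t^{-1},0)\succeq tJ(t\Lambda_t^{-1},0)\succeq tJ(V_0,0).
\]
As $(V_0,0)$ is balanced, it follows that $\Lambda_t\preceq I+\alpha J(\Lambda_t^{-1},0)$. This also holds for $\Lambda_0=I$. Put the states $(\Lambda_t^{-1},0)$, for $t$ in a fine grid of $[0,1]$, in front of the chain. After renumbering, the chain starts at $V=I$ and satisfies
\[
V_{k+1}^{-1}\prec I+\alpha J(\sigma_k)+\varepsilon\rho j_*I
\]
at every step.

Replace each $a_k$ by $a_k'=(\alpha a_k+\varepsilon\rho)/(\alpha+\varepsilon)$. The new states form a chain with cost at most $\rho$, and
\[
(\alpha+\varepsilon)J(V_k,a_k')=\alpha J(\sigma_k)+\varepsilon J(V_k,\rho)\succeq\alpha J(\sigma_k)+\varepsilon\rho j_*I .
\]
Lemma 1(c), applied with $\alpha+\varepsilon$, gives $\cR(\alpha+\varepsilon,\rho)\le\ell$.

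Therefore $P(\cL\le\ell)\to0$ whenever $\ell<\cR(\alpha+\varepsilon,\rho)$. Together with Theorem 1, this gives
\[
\cR(\alpha+\varepsilon,\rho)\le\liminf\cR_p\le\limsup\cR_p\le\cR(\alpha,\rho)
\]
for every $\varepsilon>0$. So $\cR(\cdot,\rho)$ is monotone, and has at most countably many discontinuities. Letting $\varepsilon\downarrow0$ completes the proof.\qed

\subsection*{Proof of Theorem 3 (Optimal Stopping)}

A labeling time $\tau$ defines an increasing family of states $\sigma_q=(1-q,P(\tau\le q\mid S,B_q))$. Put
\[
j_\tau(q)=J(\sigma_q)=j_0(q)+E[\Delta_q1(\tau\le q)],\qquad h_\tau(q)=\alpha(1-q)j_\tau(q),
\]
and call $P(\tau<\infty)$ the cost of $\tau$. The constraint in \eqref{lp} reads $h_\tau(q)\ge q$, and $\sigma_q$ is balanced exactly when $h_\tau(q)=q$. By Lemma 1(a) and (b),
\begin{equation}\label{mono}
\text{$j_\tau$ is nondecreasing, and $h_\tau$ is nonincreasing on $[s,t]$ if $P(s<\tau\le t)=0$.}
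\end{equation}

Write $h_{\rm full}$ for $h_\tau$ when $\tau\equiv0$. By \eqref{mono} it is continuous and nonincreasing. It is positive at $0$ by (iv), and tends to zero at $1$ by \eqref{total}. So it meets the diagonal at a unique point $\qf$, and $h_{\rm full}\ge\qf$ on $[0,\qf]$. Every $h_\tau$ is at most $h_{\rm full}$.

\begin{lemma}
Let $0\le q'<q^*\le\qf$. There is $\delta>0$ with the following property. If some $\tau$ has cost at most $\rho+\delta$ and $h_\tau(q)\ge q-\delta$ on $[0,q^*]$, then $\rho^*(q')\le\rho$ and $\cR(\alpha,\rho)\le1-q'$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\rho)$ so small that $\alpha E(\Delta_{q^*}1_A)\le q^*-q'$ whenever $P(A)\le2\eta$. Put $\delta=\eta(\qf-q')/2$.

Cancel the latest labels of $\tau$ until the cost is at most $\rho-\eta$. More precisely, for a suitable $t$, let $\tau_1=\tau$ on $\{\tau<t\}$ and $\tau_1=\infty$ on $\{\tau>t\}$, and randomize on $\{\tau=t\}$. This can be done with $P(\tau_1\ne\tau)\le2\eta$. For $q<t$ we have $h_{\tau_1}(q)=h_\tau(q)$. For $t\le q\le q'$, \eqref{mono} gives
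\[
h_{\tau_1}(q)\ge h_{\tau_1}(q^*)\ge q^*-\delta-(q^*-q')\ge q-\delta .
\]
Let $\tau_2$ be $0$ with probability $\eta$, and $\tau_1$ otherwise. Its cost is at most $\rho$, and on $[0,q']$,
\[
h_{\tau_2}(q)\ge q-\delta+\eta(\qf-q')=q+\delta .
\]
In particular $\rho^*(q')\le\rho$. On a sufficiently fine grid $0=q_0\le\dots\le q_K=q'$,
\[
1+\alpha j_{\tau_2}(q_k)\ge\frac{1+\delta}{1-q_k}>\frac1{1-q_{k+1}} .
\]
Lemma 1(c) gives $\cR(\alpha,\rho)\le1-q'$.
\end{proof}

Let $Q$ be the supremum in the theorem. Lemma 5 gives $\cR(\alpha,\rho)\le1-Q$.

Conversely, let $0<q^*<1-\cR(\alpha+,\rho)$ and $\varepsilon>0$. There is a policy for $\alpha+\varepsilon$ with cost at most $\rho$ and $1-V_K>q^*$. Put $q_k=1-V_k$. Let $\tau=q_k$ for the first $k$ with $R_k=1$, and $\tau=\infty$ if there is none. For $q\in[q_k,q_{k+1}]$,
\[
(\alpha+\varepsilon)j_\tau(q)\ge(\alpha+\varepsilon)J_k=\frac{q_{k+1}}{1-q_{k+1}}\ge\frac q{1-q}.
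\]
So $h_\tau(q)\ge q-\varepsilon/\alpha$ on $[0,q^*]$. Since $\varepsilon$ is arbitrary, $h_{\rm full}(q^*)\ge q^*$, and hence $q^*\le\qf$. Lemma 5 now gives $Q\ge q'$ for every $q'<q^*$. We conclude that
\[
\cR(\alpha,\rho)\le1-Q\le\cR(\alpha+,\rho).
\]
By Theorem 2 these three quantities are equal, and $\cR_p$ converges to them.

For \eqref{dual}, first impose the constraints of \eqref{lp} only on a finite grid that contains $0$ and $q^*$. The attainable vectors of cost and values of $j_\tau$ form a convex set, because labeling times can be mixed. The time $\tau\equiv0$ is strictly feasible. By Lagrange duality, the value of this relaxed problem is the right side of \eqref{dual} with $\lambda$ supported on the grid.

If the mesh is $\delta$, then monotonicity of $j_\tau$ shows that any $\tau$ feasible on the grid has $h_\tau(q)\ge q-\delta/(1-q^*)$ on $[0,q^*]$. Mixing it with $\tau\equiv0$ with probability $O(\delta)$ makes it feasible for \eqref{lp}. The supremum of the relaxed values over all grids is therefore $\rho^*(q^*)$.\qed

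\subsection*{Proof of Theorem 4 (Number of Waves)}

We first examine $\Delta_q$. Let $w(s,b)=P(Y=1\mid S=s,B_q=b)$. Then
\[
\Delta_q=\frac{(\partial_bw)^2}{w(1-w)},\qquad
\partial_bw=\frac{\Cov\{P(Y=1\mid S,Z),\,Z\mid S=s,B_q=b\}}{1-q}>0 .
\]
So $\Delta_q>0$. For each $s$ we also have $\int\sqrt{\Delta_q}\,db\le\int_0^1\{w(1-w)\}^{-1/2}dw<\infty$. Thus $\{b:\Delta_q<c\}$ has positive Lebesgue measure for every $s$ and every $c>0$.

Suppose that the theorem fails. Along a subsequence, there are $K$-wave schemes with $E\cL\le1-Q+o(1)$ for uniform $\theta$. By Theorem 2 and the preceding proof, $E(1-Q-\cL)_+\to0$. Hence $\cL\to1-Q$ in probability. Lemmas 2 and 4(B) give a chain of balanced states with $q_k=1-V_k$ and $q_K\ge Q$. We obtain a contradiction by finding a labeling time of cost at most $\rho$ that is feasible beyond $q_K$.

If $q_K=q_0$, let $\tau=0$ with probability $\rho$ and $\tau=\infty$ otherwise. Since $\Delta_{q_0}>0$ and $(V_0,0)$ is balanced, $h_\tau(q_0)>q_0$. By \eqref{mono}, $\tau$ is feasible on an interval extending beyond $q_0$.

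Otherwise, let $l$ be the last index with $q_l>q_{l-1}$, so that $q_l=q_K$. For $k=1,\dots,l$ in turn, let wave $k$ label a still unlabeled unit at time $q_{k-1}$ with probability $(\tilde a_k-a_{k-1})/(1-a_{k-1})$, evaluated at $(S,B_{q_{k-1}})$. Let $\tau^k$ be the labeling time that uses waves $1,\dots,k$, and put $\tau=\tau^l$. The state of $\tau^k$ at time $q_k$ is $\sigma_k$. By \eqref{mono},
\[
h_\tau(q)\ge h_{\tau^k}(q)\ge h_{\tau^k}(q_k)=q_k\qquad(q_{k-1}\le q\le q_k).
\]
In the same way, $h_\tau\ge q_0$ on $[0,q_0]$.

Let $A$ be the event that the unit is labeled in wave $l$. It has positive probability, since otherwise \eqref{mono} would give $q_l\le q_{l-1}$. The event $A'=\{\tau=\infty\}$ has probability at least $1-\rho$. Both events are determined at time $q_{l-1}$. Choose $c>0$ with $P(A',\Delta_{q_l}>2c)>0$. Given $\mathcal G_{q_{l-1}}$, the variable $B_{q_l}$ has a positive density, so also $P(A,\Delta_{q_l}<c)>0$.

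By martingale convergence, $\psi_t=E(\Delta_{q_l}\mid\mathcal G_t)\to\Delta_{q_l}$ as $t\uparrow q_l$. Fix $t\in(q_{l-1},q_l)$ such that $A\cap\{\psi_t<c\}$ and $A'\cap\{\psi_t>2c\}$ both have positive probability.

We modify $\tau$ in two steps. First, on $A$, postpone the label to time $t$ with independent probability $\eta=1-t/q_l$. Second, choose two $\mathcal G_t$-measurable events of equal positive probability, one inside the postponed part of $A\cap\{\psi_t<c\}$ and the other inside $A'\cap\{\psi_t>2c\}$. Cancel the label on the first event, and label at time $t$ on the second.

The new time $\tau'$ has the same cost as $\tau$, and agrees with it before $q_{l-1}$. On $[q_{l-1},t)$ we have $h_{\tau'}\ge(1-\eta)h_\tau\ge t$. The exchange gives $h_{\tau'}(q_l)>h_\tau(q_l)=q_l$. By \eqref{mono}, $h_{\tau'}(q)\ge q$ on $[t,q_l]$ and slightly beyond $q_l$. Hence $Q>q_K$, which is the required contradiction.\qed

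\subsection*{Proof of Corollary 1 (Linear Regression)}

Conditions (i)--(iv) are immediate. In \eqref{unit}, the difference $g_V^1-g_V^0$ is jointly Gaussian with $(S,B)$ and has conditional mean zero given $(S,B)$. It is therefore independent of $(S,B)$. It follows that $J(V,a)$ depends on $a$ only through its cost, so that $J(V,a)\preceq J(V,\rho)$ when the cost is at most $\rho$. By Lemma 1(a) and induction, the uniform policy has the smallest $V_k$ at every step.

It remains to prove right continuity in $\alpha$. Let $V_k$ and $V_k'$ be generated by the uniform policy for $\alpha$ and $\alpha+\varepsilon$, where $\varepsilon F<1$. Put $t=(1-\varepsilon F)^{-1}$. If $V_k'\succeq V_k/t$, then Lemma 1(a), (b) and \eqref{total} give
\[
(V'_{k+1})^{-1}\preceq I+t(\alpha+\varepsilon)J(V_k,\rho)\preceq(1+t\varepsilon F)I+t\alpha J(V_k,\rho)=tV_{k+1}^{-1}.
\]
By induction, $\cR(\alpha+\varepsilon,\rho)\ge(1-\varepsilon F)\cR(\alpha,\rho)$. The result follows from Theorem 2.\qed

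\end{document}
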